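# Optimal growth of harmless constraints in ω-regular games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who can win a game of infinite duration may wish to win while distinguishing as few histories as possible, either because information is costly or because her actions are being watched. Le Roux calls an equivalence relation over histories *harmless* if some winning strategy plays the same action after equivalent histories. This article asks how slowly the number of classes of histories of length $n$ can grow, for a harmless relation with time awareness and perfect recall.

For finite action sets and an ω-regular winning condition, there are an algebraic number $\lambda\ge1$ and an integer $k\ge0$ such that $\Omega(n^k\lambda^n)$ classes are necessary, and $O(g(n)n^k\lambda^n)$ classes suffice however slowly $g$ tends to infinity. The factor $g$ cannot always be removed. A law of the same form governs the number of behaviors that a winning strategy shows to a finite-state observer. There, a clock and a fixed finite memory achieve the upper bound, whereas finite memory alone may be exponentially worse. The pair $(\lambda,k)$ is computable in exponential time from a deterministic parity automaton, and comparing $\lambda$ with a constant is EXPTIME-complete.

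## 1 Introduction

The games in this article have two players, who choose one action each, concurrently, in each of infinitely many rounds. Le Roux [LR19] studied when Player 1 can win with a strategy that respects a given equivalence relation over histories, called a constraint. If she can, the constraint is harmless. With the concealment of information in mind, he also asked whether maximal harmless constraints exist.

If Player 1 has finitely many actions, he showed that they do: one groups the histories by the action that she plays next, and merges classes as long as possible. Such a constraint ignores her earlier actions, however, and an observer does not. Perfect recall takes them into account, and then the number of classes must in general grow with the length of the histories. This suggests a quantitative question: *how slowly can it grow?* Equivalently, how few different sequences of actions can a winning strategy get by with?

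This article answers the question for finite action sets and ω-regular winning conditions, up to a factor that tends to infinity as slowly as desired. The answer is always of the form $n^k\lambda^n$. So if Player 1 can win with subexponential growth, she can win with polynomial growth, and if she can win with sublinear growth, she can win with arbitrarily slow growth. The same holds, with possibly different $\lambda$ and $k$, for constraints that are also closed by adding a suffix, and for the number of behaviors seen by any finite-state observer.

These results follow from one theorem on the least width of the trees generated by a finite system of rules under a parity condition. The condition may force costly rules on every branch. Their cost depends on how they are scheduled across branches, and optimal schedules need not be periodic. This is why a clock is needed.

#### Related works

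In the entropy games of [ACD+16, AGGG19], one player minimizes the exponential growth rate of a set of plays, and [ACD+16] proposes hidden channels as an application. These games have an additional maximizing player, but no winning condition to satisfy, and positional strategies are optimal. The finer asymptotics of the underlying recursion, a coordinatewise minimum of non-negative linear maps, were studied in [Bon09]. They correspond to the base case of the induction below, Lemma 4, for which no novelty is claimed.

In control theory, topological feedback entropy [NEMM04] and invariance entropy [CK09, ZHZ22] measure the exponential rate of the number of control sequences needed to stay in a safe set. In security, [Mes19] proves that the information flow of a *given* deterministic transducer is logarithmic or linear. Here the strategy is to be chosen, may have infinite memory, and must satisfy a parity condition, and the polynomial factor is determined along with the rate. This optimization problem does not seem to have been considered, even for the rate alone.

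Several proof ideas are borrowed. The translation from games to trees is the usual removal of alternation [MS95]. The induction on priorities follows [Zie98]. Interrupting long cheap phases with rare phases that serve the parity condition is familiar from mean-payoff parity games [CHJ05]. The expansion in a discount factor comes from dynamic programming [Bla62, MV69].

#### Structure of the article

Section 2 states the results. Section 3 derives the results on games from the result on trees. Sections 4 and 5 prove the latter, first without priorities and then with them. Section 6 deals with complexity, and Section 7 with tightness.

## 2 Main definitions and results

#### Definitions on games

The terminology follows [LR19]. A **game** is a triple $\langle A,B,W\rangle$, where $A$ and $B$ are the non-empty action sets of Players 1 and 2, and $W\subseteq(A\times B)^\omega$. Finite and infinite words over $A\times B$ are **histories** and **runs**. A **strategy** is a map $s:B^*\to A$. It induces histories by $h(s,\epsilon):=\epsilon$ and $h(s,\beta b):=h(s,\beta)(s(\beta),b)$, and runs in the limit. It is **winning** if all its runs are in $W$.

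A game is **regular** if $A$ and $B$ are finite and $W$ is given by a finite deterministic parity automaton $(Q,q_0,\delta,\mathrm{pr})$. Throughout, a sequence of priorities is accepting if the largest one occurring infinitely often is even.

A **coloring** is a map $\mathrm{col}:Q\times A\times B\to C$ with $C$ finite. It turns each history into a word of colors of the same length, which is what an observer sees. The automaton need not be minimal, so this covers all finite-state observers. The **action coloring** is $\mathrm{col}(q,a,b):=a$. The **leak** $L_s(n)$ of a strategy $s$ is the number of distinct color words of the histories $h(s,\beta)$ with $\beta\in B^n$.

A strategy has **finite memory** if it is implemented by a finite set $M$, an initial element, an action map $M\to A$ and an update map $M\times B\to M$. If the two maps may depend on the round number, the strategy uses **a clock and $|M|$ memory states**.

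#### Definitions on constraints and growth

A **constraint** is an equivalence relation $\sim$ over histories. A **$\sim$-strategy** is a strategy $s$ such that $h(s,\beta)\sim h(s,\beta')$ implies $s(\beta)=s(\beta')$. The constraint is **harmless** if some $\sim$-strategy is winning. It is

- **time-aware** if equivalent histories have the same length;
- **perfectly recalling** if, for equivalent histories of the same length, the prefixes of each length are equivalent;
- **closed by adding a suffix** if $\rho\sim\rho'$ implies $\rho\rho''\sim\rho'\rho''$.

The **index** $I_\sim(n)$ of a time-aware constraint is the number of classes of histories of length $n$. Three families of functions are considered:
$$
\begin{aligned}
\mathcal F_{\rm leak}&:=\{L_s \mid s\text{ is winning}\},\\
\mathcal F_{\rm rec}&:=\{I_\sim \mid\ \sim\text{ is harmless, time-aware and perfectly recalling}\},\\
\mathcal F_{\rm suf}&:=\{I_\sim \mid\ \sim\text{ is as above and closed by adding a suffix}\}.
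\end{aligned}
$$

For real $\lambda\ge1$ and $k\in\mathbb N$, let $\phi_{\lambda,k}(n):=(n+1)^k\lambda^n$, and call $\lambda$ its rate. These functions are ordered lexicographically by $(\lambda,k)$. The notation $f=\Omega(\phi)$ means that $f\ge c\phi$ everywhere, for some $c>0$. A **gauge** is a non-decreasing unbounded function $g:\mathbb N\to[1,\infty)$. A family $\mathcal F$ has **threshold** $\phi=\phi_{\lambda,k}$ if

- every $f\in\mathcal F$ is $\Omega(\phi)$, and
- for every gauge $g$, some $f\in\mathcal F$ is $O(g\phi)$.

A logarithmic gauge shows that a family has at most one threshold.

#### Definitions on branching systems

A **branching system** $S$ has a finite set $P$ of types, a priority in $\{0,\dots,d\}$ for each type, and finitely many rules $p\to p_1\dots p_r$ with $r\ge1$. Its size is the number of types plus the total length of the rules.

A **derivation** from $p$ is an infinite ordered tree labeled by types, with $p$ at the root, where each node and its children form a rule. It is **accepting** if all its branches are. The **width** $w_t(n)$ of a tree $t$ is its number of nodes at depth $n$.

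A **scheme** for $S$ consists of a finite set $M$ of states, each having a type, and of maps $\theta_n:M\to M^+$ for $n\in\mathbb N$, such that the types of $m$ and $\theta_n(m)$ always form a rule. It is **periodic** if $n\mapsto\theta_n$ is. A state $m$ and a date $T\in\mathbb N$ generate a derivation $t(m,T)$: the root has state $m$, and the nodes at depth $n$ have date $T+n$ and are expanded by $\theta_{T+n}$.

A type $p$ **needs** $\phi=\phi_{\lambda,k}$ if every accepting derivation from $p$ has width $\Omega(\phi)$. It **achieves** $\phi$ if both statements below hold.

- **(A1)** There is $K$ such that for every gauge $g$ there are a scheme with at most $K$ states, a state $m$ of type $p$, and a constant $\kappa$ with the following property: for all $T$, the derivation $t(m,T)$ is accepting and has width at most $\kappa\, g(T+n)\phi(n)$ at each depth $n$.
- **(A2)** For every $\mu>\lambda$ there are a periodic scheme, a state $m$ of type $p$, and a constant $\kappa$ such that every $t(m,T)$ is accepting and has width at most $\kappa\mu^n$.

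Let us add a top element $\infty$. Every type achieves it, and the types without accepting derivations need it. Achieving is then upward closed and needing is downward closed. A type has **value** $\phi$ if it both needs and achieves $\phi$.

#### Main results

**Theorem 1.** *Consider a regular game with a coloring, and assume that Player 1 has a winning strategy.*

1. *Each of $\mathcal F_{\rm leak}$, $\mathcal F_{\rm rec}$ and $\mathcal F_{\rm suf}$ has a threshold, whose rate is the spectral radius of a non-negative integer matrix. The threshold of $\mathcal F_{\rm rec}$ is that of $\mathcal F_{\rm leak}$ for the action coloring.*
2. *The three thresholds are computable in exponential time.*
3. *Let $\phi_{\lambda,k}$ be the threshold of $\mathcal F_{\rm leak}$. There is $K$ such that, for every gauge $g$, some winning strategy with a clock and $K$ memory states has leak $O(g\phi_{\lambda,k})$. For every $\mu>\lambda$, some finite-memory winning strategy has leak $O(\mu^n)$.*

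**Corollary 2.** *Under the same assumptions, let $\mathcal F$ be one of the three families and let $f\in\mathcal F$. If $\liminf f(n)^{1/n}=1$, some member of $\mathcal F$ is polynomially bounded. If $\liminf f(n)/n^{j+1}=0$ for some $j\in\mathbb N$, then for every gauge $g$ some member of $\mathcal F$ is $O(g(n)n^j)$.*

*Proof.* Since $f=\Omega(\phi_{\lambda,k})$, the first assumption forces $\lambda=1$, and the second forces $\lambda=1$ and $k\le j$. ∎

**Theorem 3.** *Consider a branching system of size $N$ with priorities in $\{0,\dots,d\}$.*

1. *Every type has a value. It is either $\infty$ or some $\phi_{\lambda,k}$, where $\lambda$ is the spectral radius of a non-negative integer matrix.*
2. *The values are computable in time $(2^dN)^{O(d+1)}$.*

#### Comments on the definitions and results

The number $\log_2L_s(n)$ is the **capacity**, in bits, of the deterministic channel from the opponent's actions to the observer [Smi09]. By Theorem 1, a winner must concede $n\log_2\lambda+k\log_2n$ bits up to an additive constant, and she can keep the excess below any prescribed gauge, again up to a constant.

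The **lower bounds** hold for all strategies and constraints, with no assumption of regularity or computability. Their multiplicative constant may depend on the strategy or constraint.

The two families of constraints model two ways of **receiving information**. In $\mathcal F_{\rm rec}$, a helper who sees the whole history sends signals to Player 1. In $\mathcal F_{\rm suf}$, she decides in each round what to observe about that round, and what she does not observe is lost. Proposition 12 separates the two.

In the **algorithms**, automata and colorings are given by explicit tables. A rate is returned as an integer polynomial with an interval isolating one root.

## 3 Application to regular games

This section derives Theorem 1 from Theorem 3, using two classical results. First, a player who wins a turn-based parity game, on a possibly infinite graph with finitely many priorities, wins positionally [EJ91, Zie98]. Second, a non-deterministic Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [Pit07]. The construction takes time polynomial in this bound and in the size of the alphabet.

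A *template* consists of a finite set of labels, a finite non-empty ordered set of directions for each label, and an ω-regular set of *bad* words over the pairs (label, direction of that label). In a tree of the template, every node has a label and one child for each direction of this label. The tree is *good* if no branch spells a bad word.

A template yields a branching system. Take a deterministic parity automaton for the words that are not bad, and use its states as types. For each state $p$ and label $\ell$, add the rule that rewrites $p$ into the list of its successors by the letters $(\ell,e)$, where $e$ ranges over the directions of $\ell$.

Running the automaton along the branches of a good tree gives an accepting derivation from the initial type. Conversely, fix for each rule one label that produces it. This turns every accepting derivation from the initial type into a good tree. Both translations preserve the width.

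*Proof of Theorem 1.* **The family $\mathcal F_{\rm leak}$:** The labels are the pairs $(\sigma,\Gamma)$ with $\sigma:Q\to A$ and $\emptyset\ne\Gamma\subseteq C$. The directions of $(\sigma,\Gamma)$ are the elements of $\Gamma$. A word $(\sigma_n,\Gamma_n,c_n)_{n\in\mathbb N}$ is bad if there is a run $(a_n,b_n)_n$, with states $(q_n)_n$ and $a_n=\sigma_n(q_n)$ for all $n$, such that

- the run has colors $c_0c_1\dots$ and is not in $W$, or
- for some $n$, it has colors $c_0\dots c_{n-1}$ followed by a color outside $\Gamma_n$.

Given a good tree, Player 1 follows the colors down the tree, and plays $\sigma(q)$ when the current label is $(\sigma,\Gamma)$ and the current state is $q$. By the second clause the colors never leave the tree, and by the first she wins. Her leak is at most the width. If the tree comes from a derivation $t(m,0)$ of a scheme with state set $M$, her strategy uses a clock and memory $M\times Q$. If the scheme is periodic, a counter modulo the period replaces the clock.

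Conversely, let $s$ be winning and let $X\subseteq C^*$ be the set of its color words. Consider the parity game on $X\times Q$ where Player 1 picks $a$, Player 2 picks $b$, the color word and the state are updated, and Player 1 loses if the word leaves $X$. She wins from $(\epsilon,q_0)$ by following $s$, so she wins with a positional strategy $(x,q)\mapsto\sigma_x(q)$. Label each $x\in X$ with $(\sigma_x,\{c\mid xc\in X\})$. This is a good tree of width $L_s$.

Hence the value of the initial type is not $\infty$, and it is the threshold of $\mathcal F_{\rm leak}$. Statement 3 follows from (A1) and (A2).

**The family $\mathcal F_{\rm rec}$:** Use the action coloring. Let $\sim$ be time-aware and perfectly recalling, and let $s$ be a winning $\sim$-strategy. For $\beta\in B^n$, the class of $h(s,\beta)$ determines the first $n+1$ actions of $s$. So $L_s(n)\le L_s(n+1)\le I_\sim(n)$.

Conversely, let $s$ be winning. Declare two histories of length $n$ equivalent if their projections $\beta,\beta'\in B^n$ satisfy $s(\beta_{\le i})=s(\beta'_{\le i})$ for all $i\le n$. This constraint is time-aware and perfectly recalling, $s$ respects it, and its index is $L_s(n+1)\le|A|L_s(n)$. So the two families have the same threshold.

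**The family $\mathcal F_{\rm suf}$:** The labels are the pairs $(a,\Pi)$ with $a\in A$ and $\Pi$ a partition of $A\times B$. The directions are the blocks of $\Pi$. A word $(a_n,\Pi_n,E_n)_n$ is bad if some run $(a_n,b_n)_n\notin W$ satisfies $(a_n,b_n)\in E_n$ for all $n$.

In a tree of this template, each history leads to one node, and each node is reached by some history. Leading to the same node is a constraint with the three required structural properties, and its index is the width. If the tree is good, playing the action of the current node is winning, so the constraint is harmless.

Conversely, let $\sim$ have these three properties and let $s$ be a winning $\sim$-strategy. By time awareness and perfect recall, the classes form a tree of width $I_\sim$. At the class of $\rho$, put $e,e'\in A\times B$ in the same block if $\rho e\sim\rho e'$. By closedness by adding a suffix, the partition does not depend on the choice of $\rho$, and its blocks correspond to the children. Give the class the action $s(\beta)$ if it contains some $h(s,\beta)$, and any action otherwise. A run witnessing a bad branch would be a run of $s$, by induction on its prefixes. So the tree is good, and the value of the initial type is the threshold.

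**Complexity:** Both templates have exponentially many labels. Their bad words are recognized by Büchi automata with polynomially many states, which guess the $b_n$. So the branching systems have exponential size and polynomially many priorities, and Theorem 3.2 gives exponential time. ∎

## 4 Branching systems without priorities

Let $H$ be a non-negative integer matrix, viewed as a multigraph. A *component* is a strongly connected component, and its *radius* is the spectral radius of the corresponding submatrix. The two facts below are classical Perron–Frobenius theory, see e.g. [Rot81, Bon09].

- **(PF1)** There is $\kappa_1$ such that, in a component of radius $\varrho$, at most $\kappa_1\varrho^n$ paths of length $n\ge1$ start at a given vertex and stay in the component.
- **(PF2)** If $H$ has no zero row, then $(H^n\mathbf 1)(p)=\Theta(\phi_{\lambda,k}(n))$. Here $\lambda$ is the largest radius of a component reachable from $p$, and $k+1$ is the largest number of components of radius $\lambda$ met by a path from $p$.

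A type is *live* if there is a derivation from it, accepting or not. A *policy* $\pi$ selects, for each live type, one of its rules that involves only live types. It generates a derivation $t_p^\pi$ from each live $p$. Its width is $(H_\pi^n\mathbf 1)(p)$, where $H_\pi(p,q)$ counts the occurrences of $q$ on the right of the rule selected for $p$.

**Lemma 4.** *There are a policy $\pi$ and $c\in(0,1]$ such that $w_t\ge c\,w_{t_p^\pi}$ for all live $p$ and all derivations $t$ from $p$.*

*Proof.* Delete the types that are not live and the rules that mention them.

**Discounting:** For $0<x\le1$, let $V_x(p)\in[1,\infty]$ be the infimum of $\sum_nw_t(n)x^n$ over the derivations $t$ from $p$. Then
$$V_x(p)=1+x\min_{p\to p_1\dots p_r}\sum_iV_x(p_i).\tag{1}$$
If $\pi$ selects minimizing rules, unfolding (1) gives $V_x\ge\sum_nx^nH_\pi^n\mathbf 1$. So $\pi$ attains all the infima, and such a policy is called $x$-optimal. Let $\lambda(p)$ be the least rate of the width of $t^\pi_p$ over the finitely many policies. By (PF2), $V_x(p)$ is finite iff $x\lambda(p)<1$.

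For each value $\lambda$ of $\lambda(\cdot)$, let $P_\lambda:=\{p\mid\lambda(p)\le\lambda\}$. Fix a policy $\pi_\lambda$ that is $x$-optimal for a sequence of $x<1/\lambda$ tending to $1/\lambda$. Its derivations from $P_\lambda$ have rate at most $\lambda$, so they contain only types of $P_\lambda$. If $\lambda(p)=\lambda$, the width of $t_p^{\pi_\lambda}$ is $\Theta(\phi_p)$ for some $\phi_p=\phi_{\lambda,k}$.

**The policy:** Let $\pi$ select for $p$ the same rule as $\pi_{\lambda(p)}$. Let us show that $t_p^\pi$ has width $O(\phi_p)$, by increasing induction on $\lambda=\lambda(p)$. On each branch, $t_p^\pi$ agrees with $t_p^{\pi_\lambda}$ down to the first type $q$ with $\lambda(q)<\lambda$, if any. The subtrees at such nodes have width $O(\nu^n)$ for some $\nu<\lambda$. So the total width is $O\big(\sum_{j\le n}\phi_p(j)\nu^{n-j}\big)=O(\phi_p(n))$.

**The lower bound:** Let $z_n(p)$ be the least width at depth $n$ of a derivation from $p$. Then $z_0=\mathbf 1$ and $z_{n+1}(p)=\min\sum_iz_n(p_i)$, over the rules of $p$. It remains to prove $z_n(p)=\Omega(\phi_p(n))$, which is done by decreasing induction on $\lambda=\lambda(p)$.

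Write $x=1/(\lambda(1+\varepsilon))$. For $q\in P_\lambda$, the sum $F_q(\varepsilon):=\sum_nx^n(H_{\pi_\lambda}^n\mathbf 1)(q)$ is a rational function of $\varepsilon>0$. Let $\sum_{j\ge0}u_j(q)\varepsilon^{-j-1}$ be its polar part at $0$, and set
$$U_n(q):=\sum_j\binom nju_j(q).$$
If $\lambda(p)=\lambda$ and $\phi_p=\phi_{\lambda,k}$, then $F_p=\Theta(\varepsilon^{-k-1})$ near $0$. So $U_n(p)$ is a polynomial in $n$ of degree $k$ with positive leading coefficient.

Consider a rule $q\to q_1\dots q_r$ with all types in $P_\lambda$. By (1), along a sequence of positive $\varepsilon$ tending to $0$,
$$\lambda^{-1}\sum_iF_{q_i}(\varepsilon)-(1+\varepsilon)F_q(\varepsilon)\ \ge\ -(1+\varepsilon).$$
The coefficient of $\varepsilon^{-j-1}$ on the left is $e_j:=\lambda^{-1}\sum_iu_j(q_i)-u_j(q)-u_{j+1}(q)$. So the non-zero $e_j$ of largest index, if any, is positive. By Pascal's rule, for all large $n$,
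$$\lambda^{-1}\sum_iU_n(q_i)-U_{n+1}(q)=\sum_j\binom nje_j\ \ge\ 0.\tag{2}$$
Moreover, the induction hypothesis gives, for all large $n$,
$$z_n(q')\ge\lambda^{n+1}|U_{n+1}(q)|\qquad\text{for all }q'\notin P_\lambda\text{ and }q\in P_\lambda.\tag{3}$$

Let $n_0$ be such that all instances of (2) and (3) hold for $n\ge n_0$. Choose $c'\in(0,1]$ with $z_{n_0}\ge c'\lambda^{n_0}U_{n_0}$ on $P_\lambda$. Then $z_n\ge c'\lambda^nU_n$ on $P_\lambda$ for all $n\ge n_0$, by induction on $n$. Indeed, (2) applies if the rule attaining $z_{n+1}(q)$ stays in $P_\lambda$, and (3) applies otherwise. Hence $z_n(p)=\Omega(\phi_p(n))$. ∎

## 5 Branching systems with priorities

This section proves Theorem 3.1. The example below shows that the value of a type cannot be found by simply adding up the values of the types that it spawns.

**Example 5.** Take the rules $p\to pq$, $q\to q$, $q\to e$, $e\to ef$ and $f\to f$. Let $q$ have priority $1$ and the other types priority $0$. Every accepting derivation from $q$ has linear width, and $p$ spawns one $q$ at each depth. If all these copies turn into $e$ within a bounded delay, the width is quadratic. If the $i$-th copy waits until depth $T_i$, the width is at most $(n+1)(1+|\{i\mid T_i\le n\}|)$. So the widths from $p$ have the linear threshold $\phi_{1,1}$.

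The induction provides a place where branches can wait cheaply. Let $S$ have priorities in $\{0,\dots,d\}$ with $d\ge1$, and let $Z\subseteq P$. Let $S|Z$ consist of the types in $Z$ and the rules that mention only these types. Let $\pi_Z$ be the policy that Lemma 4 gives for $S|Z$.

The system $S_Z$ has the types of $P$, together with an *idle* copy $\bar q$ of each type $q$ that is live in $S|Z$. Its priorities and rules are as follows.

- A type of priority less than $d$ keeps its priority and its rules.
- A type $p$ of priority $d$ receives priority $0$. Its rules are the $p\to\bar p_1\dots\bar p_r$ such that $p\to p_1\dots p_r$ is a rule of $S$ and all $p_i$ are live in $S|Z$.
- An idle type $\bar q$ has priority $0$. Its only rule is the idle copy of the rule that $\pi_Z$ selects for $q$.

So $S_Z$ has priorities less than $d$, and erasing the bars turns its rules into rules of $S$. Below, "priority $d$" always refers to $S$. The next two lemmas transfer lower and upper bounds from $S_Z$ to $S$.

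**Lemma 6.** *Let $t$ be an accepting derivation of $S$ from $p$, in which every node strictly below a node of priority $d$ has its type in $Z$. If $p$ needs $\phi$ in $S_Z$, then $\phi\ne\infty$ and $w_t=\Omega(\phi)$.*

*Proof.* Consider the children of the topmost nodes of priority $d$. The subtrees at these children are derivations of $S|Z$. Replace each of them with the derivation from the corresponding idle type. This gives a derivation $t'$ of $S_Z$, and $w_t\ge c\,w_{t'}$ by Lemma 4. A branch of $t'$ is either eventually idle or a branch of $t$ that avoids priority $d$. So $t'$ is accepting. ∎

**Lemma 7.** *Let $p\in P$ achieve $\phi$ in $S_Z$, and assume one of the following.*

- *(a) $d$ is even and every type in $Z$ achieves $\phi$ in $S_Z$.*
- *(b) Every type in $Z$ achieves $\phi$ in $S$.*

*Then $p$ achieves $\phi$ in $S$.*

*Proof.* One may assume $\phi=\phi_{\lambda,k}$. Take a scheme for $p$ in $S_Z$, with starting state $m_*$. For each $q\in Z$ take a scheme with starting state $m_q$, in $S_Z$ in case (a) and in $S$ in case (b). These schemes will be witnesses of (A1) or of (A2), as specified later. Let $M$ be the disjoint union of their state sets, and let $\kappa$ be the largest of their constants. Let $0=T_0<T_1<\dots$ be dates, called *alarms*.

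**The new scheme:** Its states are those of $M$, each either marked or unmarked, and their types are obtained by erasing the bars. It starts in $m_*$, unmarked. A node is expanded in two steps.

1. If the date is an alarm and the state has an idle type $\bar q$ in its original scheme, there are two cases. An unmarked node becomes marked. A node that was already marked *wakes up*: its state is replaced with $m_q$, unmarked.
2. The resulting state is expanded as in its original scheme. A child is marked iff its parent is now marked and both are idle, with types in the same component of $H_{\pi_Z}$.

This is a scheme for $S$ with $2|M|$ states. Fix a starting date $T$, and let $t$ be the generated derivation. The root and the nodes that wake up cut $t$ into *pieces*. The first piece is an initial part of $t(m_*,T)$, and each other one is an initial part of some $t(m_q,T_i)$.

**Acceptance:** A branch cannot remain idle forever. It would eventually stay in one component, and would then wake up within two alarms.

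Suppose that a branch wakes up finitely often. In its last piece it is never idle. If this piece comes from $S_Z$, the branch thus avoids priority $d$ there, and sees the same priorities in $S$ as in $S_Z$. Whichever system the piece comes from, the branch ends with a branch of an accepting derivation, so it is accepting.

Suppose that a branch wakes up infinitely often. Then case (a) applies. Between two wake-ups the branch becomes idle, so it meets priority $d$. Since $d$ is even and maximal, the branch is accepting.

**Counting the wake-ups:** Let $\alpha_i$ be the number of nodes that wake up at date $T_i$. Then $\alpha_0=0$, and $\alpha_{i+1}=0$ if $T_i<T$. A node that wakes up at $T_{i+1}$ ends an idle path that has stayed in one component since $T_i$. So if all the components met by idle nodes of $t$ have radius at most $\varrho$, then (PF1) gives, for $T_i\ge T$,
$$\alpha_{i+1}\le\kappa_1\,w_t(T_i-T)\,\varrho^{T_{i+1}-T_i}.\tag{4}$$

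**Proof of (A1):** Let $g$ be a gauge. Replacing it with $\min(g(n),n+1)$, assume $g(n)\le n+1$. Choose the original schemes as witnesses of (A1) for the gauge $g':=\sqrt g$. Then $|M|$ is bounded independently of $g$.

If an idle type $\bar q$ occurs in a piece, the corresponding original derivation contains the whole derivation from $\bar q$, and has width $O(\sqrt{n+1}\,\phi(n))$. By (PF2), one can therefore take $\varrho=\lambda$ in (4). Let $D$ bound the number of children in a rule. Then
$$\alpha_{i+1}\le\kappa_1D^{T_i}\lambda^{T_{i+1}-T}.$$
Summing over the pieces, and using $\lambda^j\phi(n-j)\le\phi(n)$ for $0\le j\le n$, yields
$$w_t(n)\le\kappa\,g'(T+n)\,\phi(n)\Big(1+\kappa_1\sum_{i\,:\,T_{i+1}\le T+n}D^{T_i}\Big).$$
Now choose the alarms inductively so that $g'(T_{i+1})\ge\sum_{j\le i}D^{T_j}$. This choice does not depend on $T$. The sum above is then at most $g'(T+n)$, so $w_t(n)\le\kappa(1+\kappa_1)\,g(T+n)\,\phi(n)$.

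**Proof of (A2):** Let $\lambda<\nu<\mu$. Choose the original schemes as witnesses of (A2) for $\nu$, and let $T_i:=i\ell$ for an integer $\ell\ge1$. The new scheme is periodic, and as above one can take $\varrho=\nu$ in (4).

Let $y_i:=1+\sum_{j\le i}\alpha_j\nu^{T-T_j}$. Summing over the pieces gives $w_t(n)\le\kappa y_i\nu^n$ whenever $T+n<T_{i+1}$. Together with (4), this gives $y_{i+1}\le(1+\kappa\kappa_1)y_i$. Also $y_i=1$ if $T_i\le T$. Hence
$$w_t(n)\le\kappa(1+\kappa\kappa_1)^{1+n/\ell}\nu^n.$$
The constants $\kappa$ and $\kappa_1$ depend neither on $\ell$ nor on $T$. It suffices to choose $\ell$ with $(1+\kappa\kappa_1)^{1/\ell}\nu\le\mu$. ∎

The components are what preserves the exponent $k$ in this proof. If all idle nodes woke up at an alarm, their number could include a polynomial factor in the date of that alarm, and postponing the alarm would not help. In (4), the extra factor depends only on the *previous* alarm.

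*Proof of Theorem 3.1.* By induction on $d$. If $d=0$, all derivations are accepting. The types that are not live have value $\infty$. The policy of Lemma 4 is a scheme that ignores the date, so the other types have the values given by (PF2).

Let $d\ge1$, and let $v_Z(p)$ be the value of $p$ in $S_Z$. Note that if a subtree of $t$ has width $\Omega(\phi)$, so has $t$, since $\phi(n-j)=\Theta(\phi(n))$ for fixed $j$.

**Even $d$:** Let $Z_0:=P$ and, as long as $Z_j\ne\emptyset$, let
$$\psi_j:=\max_{q\in Z_j}v_{Z_j}(q),\qquad Z_{j+1}:=\{q\in Z_j\mid v_{Z_j}(q)<\psi_j\}.$$
Let us show that $p$ has value $\min\{\psi_j\mid p\in Z_j\}$. It achieves this minimum by Lemma 7(a).

Let $t$ be an accepting derivation from $p$, and let $j$ be the largest index such that all types of $t$ are in $Z_j$. Then $p\in Z_j$, and some node has a type $q$ with $v_{Z_j}(q)=\psi_j$. Lemma 6 applies to the subtree at this node. So $\psi_j\ne\infty$ and $w_t=\Omega(\psi_j)$. Hence $p$ needs the minimum.

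**Odd $d$:** Let $Z_0:=\emptyset$ and, as long as $Z_j\ne P$, let
$$\psi_j:=\min_{q\in P\setminus Z_j}v_{Z_j}(q),\qquad Z_{j+1}:=Z_j\cup\{q\in P\setminus Z_j\mid v_{Z_j}(q)=\psi_j\}.$$
Let us show that $p$ has value $\max\{\psi_j\mid p\notin Z_j\}$. By Lemma 7(b) and induction on $j$, all types in $Z_{j+1}$ achieve $\max(\psi_0,\dots,\psi_j)$ in $S$. So $p$ achieves the maximum.

Let $p\notin Z_j$, and let $t$ be an accepting derivation from $p$. There is a node of type outside $Z_j$ whose subtree satisfies the assumption of Lemma 6 for $Z_j$. Otherwise, from every node of type outside $Z_j$ one could descend through priority $d$ to a strictly deeper node of type outside $Z_j$. Repeating this from the root would give a branch that meets $d$ infinitely often, which is impossible as $d$ is odd and maximal.

The type of this node needs $\psi_j$ in $S_{Z_j}$. So $\psi_j\ne\infty$ and $w_t=\Omega(\psi_j)$. Hence $p$ needs the maximum.

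In both cases every value in $S$ is a value in some $S_Z$, so it has the announced form. ∎

## 6 Computing the thresholds

This section proves Theorem 3.2 and a lower bound matching Theorem 1.2.

**Lemma 8.** *A policy as in Lemma 4, and the pairs $(\lambda,k)$ of its derivations, are computable in polynomial time.*

*Proof.* The live types are found by repeatedly deleting the types without rules, along with the rules that mention them. Keep the notation of Lemma 4.

For rational $x$, the number $V_x(p)$ is the supremum of $y(p)$ over the real vectors $y\ge0$ that satisfy $y(q)\le1+x\sum_iy(q_i)$ for all rules. To see this, iterate the right-hand side of (1) from $0$. The iterates are feasible and increase to a solution of (1) in $[0,\infty]$. This solution is at least $V_x$, as unfolding it along minimizing rules shows. Conversely, let $V_x(p)$ be finite and $y$ feasible. Unfolding the constraints along an $x$-optimal policy $\pi$ gives $y(p)\le V_x(p)+x^n(H_\pi^ny)(p)$, and the last term tends to $0$. So linear programming computes $V_x$, and an $x$-optimal policy, in polynomial time.

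For each policy $\pi$, the series $\sum_nx^n(H_\pi^n\mathbf 1)(p)$ is a rational function with denominator $\det(I-xH_\pi)$. Consider these denominators, and the numerators of the non-zero differences of two such functions. They are integer polynomials of polynomial degree and bit size. Apply root separation [Mah64] to the square-free part of a product of two of them. It gives an explicit $\eta=2^{-N^{O(1)}}$ such that any two distinct real roots of these polynomials are more than $\eta$ apart.

Each $1/\lambda(p)$ is such a root. So for positive $x$ in $(1/\lambda(p)-\eta,\,1/\lambda(p))$, the set of $x$-optimal policies does not depend on $x$. Bisection on the finiteness of $V_x(p)$ finds a rational point of this interval, and hence a suitable $\pi_{\lambda(p)}$. This gives the policy of Lemma 4.

The pairs $(\lambda,k)$ are then read off by (PF2). This only requires comparing real roots of characteristic polynomials, which takes polynomial time. ∎

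*Proof of Theorem 3.2.* The proof of Theorem 3.1 is a recursive algorithm. On a system of size $N$ it makes at most $N$ calls, on systems of size at most $2N$ with a smaller bound on the priorities. So there are $(2^dN)^{O(d+1)}$ calls in total, each on a system of size at most $2^dN$. By Lemma 8, building these systems, solving the base cases and comparing values take time polynomial in $2^dN$ per call. ∎

**Proposition 9.** *It is EXPTIME-complete to decide, given a regular game, whether Player 1 wins and the threshold of $\mathcal F_{\rm rec}$ has rate at most $3$. Hardness holds already for safety conditions.*

*Proof.* Membership follows from the algorithm of Section 3, which returns $\infty$ if she has no winning strategy. For hardness, consider the leak for the action coloring, as Theorem 1.1 allows.

By [CKS81], some alternating Turing machine that always halts and uses polynomial space accepts an EXPTIME-hard language. Let $\Sigma$ be its tape alphabet, and let $m$ be its space bound on the given input. Give each pair of a state and a symbol two transitions, numbered $0$ and $1$, and let the machine loop after accepting. If the input is accepted, the existential player can avoid rejection forever. Otherwise, the universal player forces rejection within some number $\ell$ of steps.

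Player 1 plays triples $(e,\gamma,x)\in\{0,1,\#\}\times\Sigma\times\{0,1\}$, and Player 2 plays pairs $(y,i)\in\{0,1,\#\}\times\{1,\dots,m\}$. The automaton stores the previous $y$, the control state, the head position, and the position and content of one *watched* cell. Initially these are $\#$, the initial state and position, and cell $1$. A round is processed as follows.

- Player 1 loses if $e$ differs from the previous $y$. She also loses if the head is on the watched cell and $\gamma$ is not its content.
- If $y=\#$, the machine is reset to its initial configuration and cell $i$ becomes watched.
- Otherwise the machine moves as if it read $\gamma$, by transition $x$ in an existential state and by transition $y$ in a universal one. Player 1 loses if it rejects or leaves the $m$ cells.

This is a safety automaton of polynomial size. If the input is accepted, Player 1 wins by announcing the true symbols and following an accepting strategy of the machine. Her actions depend only on the $y$'s, so her leak is at most $3^n$.

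Suppose that the input is rejected and that $s$ is winning. After any $\beta\in B^*$, consider the continuations $(\#,i)(y_1,1)\dots(y_\ell,1)$ with all $y_j\in\{0,1\}$. Assume that her actions on them do not depend on $i$. Then the symbols that she announces after the reset are true, since the first false one would lose for some $i$. So Player 2 can force rejection, a contradiction.

Hence the continuations of $\beta$ of length $\ell+1$ produce at least $3^{\ell+1}+1$ distinct pairs of a word of $y$'s and a word of her actions. She repeats each $y$ one round later, so $L_s(j(\ell+1)+1)\ge(3^{\ell+1}+1)^j$ for all $j$. Since $\ell$ does not depend on $s$, the rate of the threshold exceeds $3$. ∎

## 7 Tightness results

In this section all leaks refer to the action coloring. The first proposition shows that Theorem 1 lists exactly the possible thresholds of $\mathcal F_{\rm leak}$ and $\mathcal F_{\rm rec}$, and that the gauge may be needed for each of them.

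**Proposition 10.** *Let $\lambda\ge1$ be the spectral radius of a non-negative integer matrix, let $k\in\mathbb N$, and let $\phi:=\phi_{\lambda,k}$. There are two regular games in which $\mathcal F_{\rm leak}$ and $\mathcal F_{\rm rec}$ have threshold $\phi$. In the first, each family has a member that is $O(\phi)$. In the second, $f/\phi$ tends to infinity for every member $f$ of either family.*

*Proof.* Let us first encode a branching system, with an initial type, as a game. The automaton stores the current type and the last direction, initially $1$. Player 1 must name a rule $p\to p_1\dots p_r$ of the current type and repeat the last direction. Player 2 picks $b\in\{1,\dots,D\}$, where $D$ bounds the number of children, and the new direction is $\min(b,r)$. Player 1 wins if she always complies and the sequence of types is accepting.

An accepting derivation $t$ gives a winning strategy with $L_s(n+1)=w_t(n)$. A winning strategy, restricted to the opponent's choices $b\le r$, gives an accepting derivation with $w_t(n)\le L_s(n+1)$. Together with the comparison of leaks and indices in Section 3, this reduces the claim to branching systems.

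**The first system:** Let $H$ be an irreducible non-negative integer matrix of radius $\lambda$, indexed by a set $E$. Take copies $0,\dots,k$ of $E$, all of priority $0$. Each type has one rule, given by its row of $H$ within its own copy. In copy $j\ge1$, each rule has one extra child in copy $j-1$. By (PF2), the only derivation from a type $p_*$ of copy $k$ has width $\Theta(\phi)$.

**The second system:** Add *core* types $(e,i)\in E\times\{1,2\}$, of priority $i$, and start from some $(e,1)$. The core children of $(e,i)$ are given by row $e$ of $H$, with freely chosen priorities. If $i=2$, there is one extra child of type $p_*$.

Using priority $2$ exactly at depths $0<T_0<T_1<\dots$ gives an accepting derivation of width $O\big((1+|\{j\mid T_j\le n\}|)\,\phi(n)\big)$. For any gauge $g$, this is $O(g\phi)$ if the depths are sparse enough.

Now let $t$ be any accepting derivation, and let $u>0$ satisfy $Hu=\lambda u$. Give a core node of type $(e,i)$ and depth $n$ the weight $u(e)\lambda^{-n}$, which equals the total weight of its core children. Every core branch meets priority $2$ infinitely often. For each $j$, the $j$-th nodes of priority $2$ on the core branches form a finite set by König's lemma, so their total weight is that of the root.

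Hence $\sum_x\lambda^{-|x|}$ diverges, where $x$ ranges over the nodes of priority $2$ and $|x|$ is the depth. These nodes carry disjoint derivations from $p_*$. So for some $c>0$,
$$\liminf_n\frac{w_t(n)}{\phi(n)}\ge c\sum_x\lambda^{-|x|-1}=\infty.\qquad∎$$

The next proposition shows that the clock cannot be dropped from Theorem 1.3.

**Proposition 11.** *There is a regular game in which $\mathcal F_{\rm leak}$ has the constant threshold $\phi_{1,0}$, but every finite-memory winning strategy has exponential leak.*

*Proof.* Let $A=B=\{0,1\}$, and let Player 1 win iff $a_{n+1}=b_n$ for infinitely many $n$. She can copy at a sparse infinite set of rounds and play $0$ otherwise. Only the copying rounds double her leak, so the threshold is $\phi_{1,0}$.

Let $s$ be winning. After each $\beta\in B^*$, some two continuations of equal length produce different words of her actions. Otherwise her future actions would be fixed, and Player 2 could play $b_n\ne a_{n+1}$ from then on. If $s$ has finite memory, one length $\ell$ works for all $\beta$, so $L_s(j\ell)\ge2^j$. ∎

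Closedness by adding a suffix may also have an exponential price.

**Proposition 12.** *There is a regular game in which some member of $\mathcal F_{\rm rec}$ is $O(n)$, but every member of $\mathcal F_{\rm suf}$ is at least $2^n$.*

*Proof.* Let $A=\{0,1\}$ and $B=\{0,1,?\}$. If the first "?" follows a bit, Player 1 must play this bit in the round after the "?". She wins all other runs. By playing $0$ in all other rounds she has leak at most $n+1$, which gives the first claim.

Let $\sim$ be as in the definition of $\mathcal F_{\rm suf}$, with a winning $\sim$-strategy $s$. Suppose that two of the histories $h(s,\beta)$ with $\beta\in\{0,1\}^n$ are equivalent. By perfect recall, $h(s,\beta'0)\sim h(s,\beta'1)$ for some $\beta'\in\{0,1\}^*$. She plays the same action after both, so $h(s,\beta'0?)\sim h(s,\beta'1?)$ by adding a suffix. She then gives the same answer in both cases, a contradiction. ∎

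Finally, regularity cannot be replaced with topological simplicity.

**Proposition 13.** *There is a game with binary actions and a closed winning condition, won by Player 1, in which $\mathcal F_{\rm leak}$ has no threshold.*

*Proof.* Require $a_n=b_{n-1}$ whenever $n$ is a power of $4$. Every winning strategy has leak $\Omega(\sqrt n)$, and playing $0$ in the other rounds gives leak $O(\sqrt n)$. No $\phi_{\lambda,k}$ is a threshold for such a family. ∎

#### Limitations

The results concern deterministic strategies that win against every behavior of the opponent. Also, the algorithm computes the threshold but does not tell whether it is attained up to a constant factor. Both cases occur by Proposition 10, and deciding between them is left open.
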